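\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{asmp}{Model Assumptions}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}

\title{Linear hypotheses, false confidence, and a multiparameter Lindley theorem for analytic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In location and location--scale models, fiducial probabilities of linear hypotheses are free of false confidence, and they remain so after conditioning on linear features of the parameter. We prove a converse for iid models with at least two parameters, a real-analytic Kullback--Leibler divergence, and exponentially consistent posteriors. No group or sufficient statistic is assumed. If a posterior has this property, at all levels and for infinitely many sample sizes, then the parameter space is the location or the location--scale group, the prior is right Haar measure, and the divergence is invariant. A data-dependent prior with an analytic limit can have the property only if the Fisher information is a scalar function times a fixed matrix. Among regular exponential families, exactly three types admit such a posterior: products of normal and gamma models, the normal linear model, and a normal--gamma mixture model. For two-parameter regular exponential families, the same list results, up to projective reparametrization, without any conditioning.
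\end{abstract}

\section{Introduction}
\label{S:intro}

\citet{fisher1935} treated a joint fiducial distribution as an ordinary probability distribution, from which answers to other questions could be derived by the ordinary rules. Those answers need not be reliable. The false confidence theorem \citep{balch2019} says that a data-dependent probability will tend to give low probability to certain true hypotheses. Its practical force depends on which hypotheses these are.

\citet{martin2023} identified some safe ones. In a group-invariant model, the fiducial distribution has no false confidence at hypotheses defined by a homomorphism into an ordered group, such as half-spaces in a location model. In the other direction, \citet{martin2024} showed that complements of convex sets are typically afflicted in the Gaussian model. These results agree with the thesis of \citet{fraser2011} that posterior probability is confidence only in the presence of linearity. But they assume an invariant model at the outset, so they leave a more basic question open: {\em in which models can even the linear hypotheses be protected?}

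For one parameter and a scalar statistic, the answer is due to \citet{lindley1958}. A posterior equals the fiducial distribution only in a transformed location model, and the only exponential families that qualify are the normal and the gamma. With several parameters, invariance is known to be sufficient for various exact matching properties \citep{fraser1961, hora1966, berger2008, taraldsen2015, diciccio2017}. Necessity is harder, since equality of a joint fiducial distribution and a posterior no longer forces a group \citep{brillinger1962}. The necessary conditions known to us are the differential equations for approximate matching \citep{welch1963, peers1965, datta2004} and the results of \citet{veronese2018} for exponential families that factor into one-parameter conditional models. These do not determine the models in which a single distribution is exact for all linear hypotheses.

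Here we study the linear part of Fisher's program. We ask that the probabilities of half-spaces be free of false confidence, both before and after conditioning on linear features. Section~\ref{S:background} defines this property and states our assumptions, chiefly iid sampling, analyticity, and exponential consistency. Section~\ref{S:connection} shows that, for a posterior, the property forces one of just two groups to act on the parameter space, preserving the Kullback--Leibler divergence and having the prior as its right Haar measure. It also gives an obstruction for data-dependent priors. Section~\ref{S:exp} turns this into a complete classification of regular exponential families. Finally, Section~\ref{S:two} removes the conditioning for two-parameter regular exponential families. Outside an explicit list, no parametrization and no prior protects all half-planes in large samples.

\section{Background}
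\label{S:background}

\subsection{Problem setup}

Let $X=(X_1,\ldots,X_n)$ be iid with a strictly positive density $p_\theta$ relative to a $\sigma$-finite measure. The parameter space $\TT\subseteq\RR^d$ is open and convex, with $d\geq2$. Write $L_x$ for the likelihood and
\[ D(\vartheta,\theta)=\E_\vartheta\log\{p_\vartheta(X_1)/p_\theta(X_1)\} \]
for the Kullback--Leibler divergence. The Fisher information $I(\theta)$ is the Hessian of $D(\theta,\cdot)$ at $\theta$. Throughout, ``analytic'' means real-analytic.

A {\em fiducial-like distribution} $\Q_x$ has density proportional to $L_x(\theta)w_x(\theta)$, where the weight $w_x(\theta)$ is positive, jointly measurable, and continuous in $\theta$. Generalized fiducial densities take the form likelihood times weight \citep{hannig2016}. When $w_x=w$ depends on neither $x$ nor $n$, we call $\Q_x$ the {\em posterior} under the prior $w$, which may be improper.

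A {\em flat} $F$ is a non-empty intersection of $\TT$ with an affine subspace of positive dimension; $\TT$ itself is a flat. Let $\Q_x^F$ have density proportional to $L_xw_x$ relative to Lebesgue measure on $F$. This is the conditional distribution given a linear feature that has $F$ as a level set.

\subsection{Linear validity}

\begin{defn}
\label{def:valid}
We call $\Q^F$ {\em calibrated} at sample size $n$ if it is almost surely proper and no closed half-space $A$ is afflicted with false confidence, that is,
\begin{equation}
\label{eq:valid}
\prob_\theta\{\Q_X^F(A)\leq\alpha\}\leq\alpha,\quad \theta\in A\cap F,\quad \alpha\in[0,1].
\end{equation}
We call $\Q$ {\em linearly valid} if, for each flat $F$, $\Q^F$ is calibrated for infinitely many $n$.
\end{defn}

Inequality \eqref{eq:valid} is the one in Theorem~2 of \citet{martin2023}. For a unit vector $\omega$ parallel to $F$, put
\[ u(x,\theta)=\Q_x^F\{\omega\cdot\Theta\geq\omega\cdot\theta\},\quad\theta\in F. \]
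Calibration is equivalent to
\begin{equation}
\label{eq:unif}
u(X,\theta)\sim\unif(0,1)\ \text{ under $\prob_\theta$, for all $\theta\in F$ and all $\omega$.}
\end{equation}
Indeed, \eqref{eq:unif} follows by applying \eqref{eq:valid} to two opposite half-spaces through $\theta$, and the converse follows from monotonicity of $\Q_x^F$. So a calibrated distribution is a confidence distribution in the linear sense of \citet{singh2007}.

\subsection{Regularity conditions}

\begin{asmp}
\mbox{}
\begin{itemize}
\item[A1.] $D$ is analytic on $\TT\times\TT$ and $I$ is positive definite.
\item[A2.] $p_\theta$ is continuous in $\theta$, and $\E_\vartheta\sup_{\theta\in C}|\log(p_\theta/p_\vartheta)(X_1)|<\infty$ for each $\vartheta$ and each compact $C\subset\TT$.
\item[A3.] Either $\Q$ is a posterior, in which case set $W(\vartheta,\theta)=w(\theta)/w(\vartheta)$, or the following holds. There is a positive analytic $W$ such that $w_X(\theta)/w_X(\vartheta)\to W(\vartheta,\theta)$ in $\prob_\vartheta$-probability, locally uniformly in $\theta$, and
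\[ \limsup_n\,\sup_{\vartheta\in C}\E_\vartheta\bigl(\max\nolimits_Cw_X/\min\nolimits_Cw_X\bigr)^2<\infty\quad\text{for each compact $C$.} \]
\item[A4.] For each flat $F$, point $\theta_*\in F$, and neighborhood $U$ of $\theta_*$ in $F$, there are $c>0$ and a neighborhood $U'$ of $\theta_*$ in $F$ such that $\sup_{\theta\in U'}\E_\theta\Q_X^F(U^c)\leq e^{-cn}$ for all large $n$ at which $\Q^F$ is almost surely proper.
\end{itemize}
\end{asmp}

A fixed prior need only be positive and continuous. Assumption A4 is a locally uniform form of the exponential consistency familiar from \citet{schwartz1965}. We check in Section~\ref{S:exp} that A1--A4 hold for every posterior in a regular exponential family.

\section{A validity--invariance connection}
\label{S:connection}

\subsection{Two groups}

Let $\sigma$ be an affine function on $\RR^d$ with $\TT=\{\sigma>0\}$. Let $\G_\sigma$ be the group of maps $g\theta=a+b\theta$, with $a\in\RR^d$ and $b>0$, such that $\sigma\circ g=b\sigma$. It acts simply transitively on $\TT$. If $\sigma$ is constant, it is the {\em location group}. Otherwise there are affine coordinates $\theta=(\mu,\sigma)\in\RR^{d-1}\times(0,\infty)$ in which it is the {\em location--scale group}. The next result is essentially classical \citep{fraser1961, hora1966}; we include a proof to cover all flats.

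\begin{prop}
\label{prop:suff}
Suppose $\G_\sigma$ acts on the sample space so that $gX\sim\prob_{g\theta}$ when $X\sim\prob_\theta$. Under the prior $1/\sigma$, each $\Q^F$ is calibrated at every $n$ at which it is almost surely proper.
\end{prop}

\begin{proof}
Each $g$ maps $F$ to a parallel flat, so the subgroup preserving $F$ is simply transitive on $F$. Identify it with $F$ through a base point $o$. Right multiplication by $\theta'$ is $\theta\mapsto\theta+\sigma(\theta)(\theta'-o)/\sigma(o)$. It multiplies both $\sigma$ and Lebesgue measure on $F$ by $\sigma(\theta')/\sigma(o)$, so $\rho(d\theta)=d\theta/\sigma(\theta)$ is right Haar measure. Define $\Delta$ by $\rho(gB)=\Delta(g)\rho(B)$; then inversion carries $\Delta^{-1}\rho$ to $\rho$.

Let $f_x$ be the $\rho$-density of $\Q_x^F$. It satisfies $L_x(o)f_x(\theta)=L_x(\theta)f_x(o)$ and $f_{gx}(g\theta)=f_x(\theta)/\Delta(g)$. Since $g$ preserves the direction of a half-space, $\chi=1\{u\leq\alpha\}$ satisfies $\chi(gx,g\theta)=\chi(x,\theta)$. Hence
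\begin{align*}
\E_o\chi(X,o)&=\int\E_\theta\{\chi(X,o)f_X(o)\}\,\rho(d\theta)\\
&=\int\E_o\{\chi(X,\theta^{-1})f_X(\theta^{-1})\}\,\frac{\rho(d\theta)}{\Delta(\theta)}
=\E_o\,\Q_X^F\{u(X,\Theta)\leq\alpha\}=\alpha.
\end{align*}
As $o$ is arbitrary, this is \eqref{eq:unif}.
\end{proof}

\subsection{A transport identity}

Fix a flat $F$, identify it with an open subset of a Euclidean space, and work near a point $\theta_*\in F$. There $D(\vartheta,\cdot)$ is strongly convex. For a unit vector $\omega$ and small $r>0$, let
\[ \tau(\vartheta)=\tau_{\omega,r}(\vartheta)=\arg\max\{\omega\cdot\theta: D(\vartheta,\theta)\leq r,\ \text{$\theta$ near $\theta_*$}\}. \]
Put $r=\eps^2/2$ and $\tau(\vartheta)=\vartheta+\eps z$. Then $z$ and a multiplier $\lambda>0$ solve
\[ \eps^{-2}D(\vartheta,\vartheta+\eps z)=\tfrac12,\qquad \eps^{-1}\nabla_\theta D(\vartheta,\vartheta+\eps z)=\lambda\omega. \]
These equations are analytic and non-degenerate at $\eps=0$. By the implicit function theorem, $\tau$ is analytic in $(\vartheta,\omega,\eps)$, including at $\eps=0$, and
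\begin{equation}
\label{eq:tau}
\tau(\vartheta)=\vartheta+\eps\,\frac{I(\vartheta)^{-1}\omega}{\{\omega\cdot I(\vartheta)^{-1}\omega\}^{1/2}}+O(\eps^2).
\end{equation}
So, for small $\eps$, it has an analytic inverse $\Phi=\Phi_{\omega,r}$.

Our tool is a formula for the Jacobian of $\Phi$. It is the kind of identity suggested by equating Bayesian and frequentist tail approximations \citep{skovgaard1996, fraser2002}. A change of measure lets us prove it with only a law of large numbers.

\begin{prop}
\label{prop:transport}
Assume {\em A1--A4}, and let $\Q^F$ be calibrated for infinitely many $n$. Then there are $r_0>0$ and a neighborhood of $\theta_*$ on which
\begin{equation}
\label{eq:transport}
\det\Phi'(\theta)=W(\Phi(\theta),\theta)\quad\text{for all $\omega$ and all $r\in(0,r_0)$.}
\end{equation}
\end{prop}

\begin{proof}
Drop the superscript $F$, and let $n\to\infty$ through the calibrated sample sizes. Take a closed ball $U_0$ about $\theta_*$ on which $D(\vartheta,\cdot)$ is strongly convex for all $\vartheta\in U_0$. By A4 there are successively smaller concentric balls $U_1,U_2$ and $c>0$ with
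\begin{equation}
\label{eq:nested}
\sup_{\theta\in U_1}\E_\theta\Q_X(U_0^c)\leq e^{-cn},\qquad\sup_{\theta\in U_2}\E_\theta\Q_X(U_1^c)\leq e^{-cn}.
\end{equation}
Choose $r_0<c/3$ so small that $D>2r_0$ on $U_1\times\partial U_0$, and that $\tau$ maps $U_1$ diffeomorphically onto a set containing $U_2$ whenever $r<r_0$.

Fix $\omega$ and a continuous probability density $\psi$ with compact support in $(0,r_0)$. Define
\[ \varrho(x,\theta)=-n^{-1}\log u(x,\theta),\qquad G=\frac{\psi(\varrho)}{nu},\qquad \M_x(d\theta)=G(x,\theta)\,\Q_x(d\theta). \]
Note that $G\leq\|\psi\|_\infty e^{nr_0}$. Under $\Q_x$, the variable $u(x,\Theta)$ is uniform. Therefore $\M_x$ is a probability measure, under which $\varrho(x,\Theta)$ has density $\psi$. In the same way, \eqref{eq:unif} gives $\E_\theta G(X,\theta)=1$. For continuous $\delta\geq0$ supported in $U_2$, the second bound in \eqref{eq:nested} and Fubini's theorem now give
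\begin{align}
\int\delta(\theta)\,d\theta&=\int\delta(\theta)\,\E_\theta\{G(X,\theta)\,\Q_X(U_1)\}\,d\theta+o(1)\notag\\
&=\int_{U_1}\E_\vartheta\Bigl\{\int\delta(\theta)\frac{w_X(\vartheta)}{w_X(\theta)}\,\M_X(d\theta)\Bigr\}\,d\vartheta+o(1).\label{eq:swap}
\end{align}

Fix $\vartheta\in U_1$. In this paragraph, $o(1)$ terms are in $\prob_\vartheta$-probability and uniform over $\theta\in U_0$. By \eqref{eq:nested} and Markov's inequality, $\Q_X(U_0^c)\leq e^{-3nr_0}$ with probability tending to one, so $\M_X(U_0^c)\to0$. By A2, A3 and the uniform law of large numbers, the density of $\Q_X$ on $U_0$ is $\exp[-n\{D(\vartheta,\theta)+o(1)\}]$. Let
\[ D^\circ(\theta)=\min\{D(\vartheta,\theta'):\theta'\in U_0,\ \omega\cdot\theta'\geq\omega\cdot\theta\}. \]
Integrating the density gives $\min(\varrho,2r_0)=\min(D^\circ,2r_0)+o(1)$; for the lower bound on $u$, integrate over a small half-ball at the minimizer. So, where $G>0$, we have $\varrho=D^\circ+o(1)$, and the density of $\M_X$ is at most $\exp[-n\{D(\vartheta,\theta)-D^\circ(\theta)+o(1)\}]$. Thus $D(\vartheta,\Theta)-\varrho$ and $D^\circ(\Theta)-\varrho$ both tend to zero under $\M_X$. For $r$ in the support of $\psi$, the only solution of $D(\vartheta,\theta)=D^\circ(\theta)=r$ is $\theta=\tau_{\omega,r}(\vartheta)$. By compactness, $\M_X$ converges weakly, in probability, to the law of $\tau_{\omega,r}(\vartheta)$ with $r\sim\psi$.

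The moment bound in A3 lets us pass to the limit in \eqref{eq:swap}:
\[ \int\delta(\theta)\,d\theta=\int\psi(r)\int_{U_1}\frac{\delta(\tau_{\omega,r}(\vartheta))}{W(\vartheta,\tau_{\omega,r}(\vartheta))}\,d\vartheta\,dr. \]
Substitute $\vartheta=\Phi(\theta)$. Since $\psi$ and $\delta$ are arbitrary, \eqref{eq:transport} follows by continuity.
\end{proof}

\subsection{Converse}

The main result recovers the two groups from validity. The idea is that \eqref{eq:transport} computes $W(\vartheta,\theta)$ twice, once on the line through $\vartheta$ and $\theta$ and once on a plane containing it, and the answers must agree. Only flats of dimension one and two are used.

\begin{thm}
\label{thm:main}
Assume {\em A1--A4}, and let $\Q$ be linearly valid.
\begin{itemize}
\item[{\em (a)}] There are a fixed matrix $I_0$ and a positive function $\sigma$ such that $I(\theta)=I_0/\sigma(\theta)^2$.
\item[{\em (b)}] If $\Q$ is a posterior, then $\sigma$ is affine, $\TT=\{\sigma>0\}$, the prior is proportional to $1/\sigma$, and
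\[ D(g\vartheta,g\theta)=D(\vartheta,\theta)\quad\text{for all $g\in\G_\sigma$ and $\vartheta,\theta\in\TT$.} \]
\end{itemize}
\end{thm}

\begin{proof}
{\em Step 1: lines.} On a line, differentiate $D(\Phi(\theta),\theta)=r$ and use \eqref{eq:transport}. With $e=\theta-\vartheta$, this gives
\begin{equation}
\label{eq:line}
W(\vartheta,\theta)\;e\cdot\nabla_\vartheta D+e\cdot\nabla_\theta D=0
\end{equation}
for all $\vartheta,\theta$ on the line near any given point. For a posterior, solving \eqref{eq:line} for $w(\theta)$, with $\vartheta\neq\theta$ nearby, shows that $w$ is analytic on the line. So in both cases of A3, \eqref{eq:line} continues analytically to all pairs on the line. The line is arbitrary, so \eqref{eq:line} holds on $\TT\times\TT$.

\medskip
{\em Step 2: planes.} Work on a small disc in a two-dimensional flat. Write
\[ \omega=(\cos\phi,\sin\phi),\quad\zeta=(-\sin\phi,\cos\phi),\quad\theta=t\omega+s\zeta. \]
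Subscripts denote partial derivatives in the variables $(t,s,\phi,\eps)$. Define $h$, $k$ and $v$ by
\[ e=\theta-\Phi(\theta)=hv,\qquad v=\omega+k\zeta. \]
By \eqref{eq:tau}, $h/\eps>0$ and $k$ are analytic, and $v$ is parallel to $I(\theta)^{-1}\omega$ at $\eps=0$. In the basis $(\omega,\zeta)$,
\begin{equation}
\label{eq:matrix}
\Phi'=\begin{pmatrix}1-h_t&-h_s\\-(hk)_t&1-(hk)_s\end{pmatrix}.
\end{equation}
At $(\Phi(\theta),\theta)$, the gradient $\nabla_\theta D$ is a positive multiple of $\omega$, and $\Phi'^{\top}\nabla_\vartheta D=-\nabla_\theta D$. So \eqref{eq:line} and \eqref{eq:transport} say that $(\det\Phi')\,\omega\cdot\Phi'^{-1}e=\omega\cdot e$. By \eqref{eq:matrix}, this reads $h-h^2k_s=h$. Hence
\begin{equation}
\label{eq:ks}
k_s=0.
\end{equation}

\medskip
{\em Step 3: proof of} (a). Restrict $I$ to the plane. At $\eps=0$, \eqref{eq:ks} says that the direction of $I^{-1}\omega$ is constant along $\zeta$. So is that of the perpendicular vector $I\zeta$. Thus
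\[ \det\bigl(Iy,(\partial_yI)y\bigr)=0\quad\text{for all $y\in\RR^2$.} \]
This condition is unaffected by linear changes of coordinates, or by multiplying $I$ by a positive function. So normalize to $\det I\equiv1$, and let $I$ be the identity at a given point. There $\partial_yI=\bigl(\begin{smallmatrix}l_1&l_2\\l_2&-l_1\end{smallmatrix}\bigr)$ for linear forms $l_1(y),l_2(y)$, and the condition is $(y_1^2-y_2^2)\,l_2=2y_1y_2\,l_1$. This forces $l_1=l_2=0$. So, on each plane, $I$ is a function times a fixed matrix. It follows that $\partial_y\log(z\cdot Iz)=\partial_y\log(y\cdot Iy)$ for all non-zero $y,z\in\RR^d$. The right side is free of $z$, which proves (a).

\medskip
{\em Step 4: $\sigma$ is at most quadratic.} From now on $\Q$ is a posterior. Choose linear coordinates in which $I_0$ is the identity, so that $k=0$ at $\eps=0$. On a line, with a scalar coordinate,
\[ (\partial_\vartheta+\partial_\theta)D=\tfrac12I'e^2+O(e^3),\qquad\partial_\vartheta D=-Ie+O(e^2). \]
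Then \eqref{eq:line} gives $w'/w=I'/(2I)$, the condition of \citet{welch1963}. So we may take $w=1/\sigma$.

Return to the disc. Hold $\vartheta$ and $\eps$ fixed, let $\phi$ vary, and use a dot for the total derivative. The point $\theta=\tau(\vartheta)$ moves along a level curve of $D(\vartheta,\cdot)$, so $\dot\theta=R\zeta$ for some function $R$. By \eqref{eq:transport}, $w(\tau(\vartheta))\det\tau'(\vartheta)=w(\vartheta)$ for every $\phi$. Differentiating in $\phi$ gives $\operatorname{div}(wR\zeta)=0$, that is,
\[ R=\sigma B,\qquad B_s=0. \]
Since $\dot\omega=\zeta$ and $\dot\zeta=-\omega$, we have $\dot t=s$ and $\dot s=R-t$. The two components of $\dot\vartheta=0$, where $\vartheta=\theta-hv$, are then
\[ \dot h=hk\quad\text{and}\quad R=h\ell,\quad\text{where }\ \ell=1+k^2+k_\phi+sk_t. \]
By \eqref{eq:ks}, $\ell$ is affine in $s$. Also $\ell\to1$ as $\eps\to0$, so $B>0$ for small $\eps>0$. Substituting $h=\sigma B/\ell$ in $\dot h=hk$, and using $\dot\sigma=\sigma B\sigma_s$, gives
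\begin{equation}
\label{eq:kin}
B(\ell\sigma_s-k_t\sigma)=\ell\Bigl(k-\frac{B_\phi+sB_t}{B}\Bigr)+\ell_\phi+s\ell_t-tk_t.
\end{equation}
If $k_t\equiv0$, the right side is affine in $s$, so $\sigma_{sss}=0$. In general it is at most quadratic in $s$, and three differentiations give $\ell\sigma_{ssss}+2k_t\sigma_{sss}=0$. Letting $\eps\to0$ shows $\sigma_{ssss}=0$, so $k_t\sigma_{sss}=0$. If $k_t\not\equiv0$, analyticity again gives $\sigma_{sss}=0$. This holds for every $\phi$, so $\sigma$ is a polynomial of degree at most two on the disc. Let $\sigma''$ be its constant Hessian.

\medskip
{\em Step 5: $\sigma$ is affine.} By \eqref{eq:matrix} and \eqref{eq:ks}, equation \eqref{eq:transport} is now
\[ 1-h_t-kh_s-hh_sk_t=\frac{\sigma(\theta-hv)}{\sigma(\theta)}=1-\frac{h(\sigma_t+k\sigma_s)}{\sigma}+\frac{h^2\sigma''(v,v)}{2\sigma}. \]
Put $\beta=\ell/B$, which is affine in $s$. Substituting $h=\sigma/\beta$ gives
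\begin{equation}
\label{eq:jac}
\beta_t+k\beta_s-k_t\sigma_s+k_t^2\,\sigma/\ell=\tfrac12\sigma''(v,v).
\end{equation}
Fix $(t,\phi)$. Every term other than $k_t^2\sigma/\ell$ is a polynomial in $s$. So, if $k_t\neq0$, the root $s=-(1+k^2+k_\phi)/k_t$ of $\ell$ is also a root of $s\mapsto\sigma(t\omega+s\zeta)$. This non-zero polynomial does not depend on $\eps$, while the root of $\ell$ escapes to infinity as $\eps\to0$. Hence $k_t=0$ for all small $\eps$ and, by analyticity, $k_t\equiv0$.

Now \eqref{eq:jac} says $\beta_t=\frac12\sigma''(v,v)$, and the $s$-derivative of \eqref{eq:kin} says $\beta_t=\ell\,\sigma''(\zeta,\zeta)$. Letting $\eps\to0$ gives
\[ \sigma''(\zeta,\zeta)=\tfrac12\sigma''(\omega,\omega). \]
Replacing $\phi$ by $\phi+\pi/2$ exchanges the roles of $\omega$ and $\zeta$, so $\sigma''=0$. The disc was arbitrary, so $\sigma$ is affine on $\TT$. Moreover $\beta_t=0$, and therefore
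\begin{equation}
\label{eq:right}
\Phi(\theta)=\theta-\sigma(\theta)\,v/\beta,\quad\text{with $v/\beta$ free of $\theta$.}
\end{equation}

\medskip
{\em Step 6: the parameter space.} If $\TT\neq\{\sigma>0\}$, then $\sigma>0$ at some boundary point of $\TT$. A one-dimensional flat $F$ ending at that point has an initial segment $(a,c)$ of finite prior mass. Take $n$ at which $\Q^F$ is calibrated. Let $C_x$ be the distribution function of $\Q_x^F$, let $Z_x=\int_FL_xw$, and write $dx$ for the dominating measure. Since $0<C_x(c)<1$,
\[ \int_a^c\prob_\theta\{C_X(\theta)\leq\tfrac12\}\,w(\theta)\,d\theta=\int\min\{\tfrac12,C_x(c)\}Z_x\,dx>\tfrac12\int C_x(c)Z_x\,dx=\tfrac12\int_a^cw. \]
This contradicts \eqref{eq:unif}.

\medskip
{\em Step 7: invariance.} By Step 6, $H(\theta,z)=D(\theta+\sigma(\theta)z,\theta)$ is defined and analytic on $\TT\times\{z:1+z\cdot\nabla\sigma>0\}$. Fix $\theta$ and a plane through it. Every nearby $\vartheta\neq\theta$ in the plane equals $\Phi_{\omega,r}(\theta)$, with $r=D(\vartheta,\theta)$ and $\omega$ the direction of $\nabla_\theta D$ in the plane. So \eqref{eq:right} gives $y\cdot\nabla_\theta H(\theta,z)=0$ for all $y$ and all small $z$ parallel to the plane. Analytic continuation along rays in $z$ removes the smallness, and any two vectors lie in a plane. Hence $D(\vartheta,\theta)$ is a function of $(\vartheta-\theta)/\sigma(\theta)$, which is $\G_\sigma$-invariant.
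\end{proof}

\subsection{Examples}

Part (a) can rule out every parametrization at once. In the Behrens--Fisher model with equal sample sizes, the Fisher metric is the product of two hyperbolic planes of equal curvature. It is an Einstein metric without constant curvature, so it is not conformally flat. Therefore, in no analytic parametrization is there a linearly valid fiducial-like distribution satisfying A3 and A4. This is consistent with the theorem of \citet{taraldsen2026} that Behrens--Fisher intervals are conservative. Definition~\ref{def:valid} covers all $\alpha\in[0,1]$, so conservatism for a half-space at a small level is a violation for its complement at a large one.

Part (b) yields an invariant model whenever the divergence determines the model. For instance, if $X_i\sim\nm(f(\theta),\mathrm{Id})$, then $D=\frac12\|f(\vartheta)-f(\theta)\|^2$. Invariance of $D$ means that $\G_\sigma$ acts isometrically on the mean surface, and hence on its affine span. So, in normal non-linear regression satisfying A1--A4, a linearly valid posterior requires the mean surface to be an orbit of rigid motions.

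\section{Exponential families}
\label{S:exp}

Now consider a minimal exponential family with natural parameter $\eta$ and cumulant function $\kappa$. Assume it is {\em regular}, meaning that it is full and its natural parameter space is open. The parametrization $\theta\mapsto\eta$ may be any analytic diffeomorphism from an open convex $\TT$ onto that space. Let $m$ be the mean of the canonical statistic, $\MM$ its range, and $\kappa^*$ the convex conjugate of $\kappa$. Then $\MM$ is the interior of the convex support, $\eta=\nabla\kappa^*(m)$, and $|\eta|\to\infty$ at the boundary of $\MM$ \citep[][Ch.~9]{bn1978}. Also,
\begin{equation}
\label{eq:bregman}
D(\vartheta,\theta)=\kappa^*(m(\vartheta))+\kappa(\eta(\theta))-m(\vartheta)\cdot\eta(\theta).
\end{equation}

For a posterior, A1--A3 are immediate. To check A4, suppose $\Q^F$ is almost surely proper at sample size $n_0$. Its normalizing constant is a convex function of the sample mean of the canonical statistic. Being finite almost surely, it is finite and locally bounded on $\MM$. By strict convexity of $\kappa$, there is $c>0$ such that, for $\vartheta$ near $\theta_*$, $D(\vartheta,\cdot)$ exceeds $2c$ on $F\setminus U$ and is below $c$ on a fixed neighborhood of $\theta_*$. So $\Q_X^F(U^c)=O(e^{-cn})$ when the sample mean is near $m(\theta_*)$. By Chernoff's bound, the complementary event has exponentially small probability, uniformly for $\theta$ near $\theta_*$. This gives A4.

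The following three types of model are the multiparameter counterparts of Lindley's normal and gamma. In the last two, $\theta=(\mu,\sigma)\in\RR^{d-1}\times(0,\infty)$.
\begin{itemize}
\item[E1.] The observation has $d$ independent components. The $j$th is either $\nm(\theta_j,1)$ or gamma with known shape and scale $e^{\theta_j}$. The prior is flat.
\item[E2.] $Y\sim\nm(\mu,\sigma^2\mathrm{Id})$ and $S\sim\sigma^2\chi^2_\nu$ are independent, with known real $\nu\geq0$. The canonical statistic is $(Y,|Y|^2+S)$ and the prior is $1/\sigma$. This is the normal linear model in canonical form.
\item[E3.] $V$ is gamma with known shape $a>0$ and rate $\sigma^2$, and $(Y\mid V)\sim\nm(V\mu,V\,\mathrm{Id})$. The canonical statistic is $(Y,V)$ and the prior is $1/\sigma$. This is a Brownian motion with unknown drift, observed at a gamma time with unknown rate.
\end{itemize}

\begin{thm}
\label{thm:exp}
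In a regular exponential family with $d\geq2$, a posterior is linearly valid if and only if, up to affine transformations of $\theta$ and of the canonical statistic, the model and prior are {\em E1}, {\em E2}, or {\em E3}.
\end{thm}

\begin{proof}
Each model is invariant. This is clear for E1 and E2. In E3, the map $(\mu,\sigma)\mapsto(\mu_0+b\mu,b\sigma)$ corresponds to $(Y,V)\mapsto(\mu_0V+bY,V)/b^2$. For $n\geq2$, the likelihood almost surely decays exponentially in E1, and is $O(\{\sigma/(1+|\theta|^2)\}^{cn})$ for a fixed $c>0$ in E2 and E3. So every $\Q^F$ is proper for large $n$, and Proposition~\ref{prop:suff} gives sufficiency.

For necessity we use standard facts about Hessian metrics \citep{shima2007}. Let $\nabla$ be the Levi-Civita connection of $I$, and let $\nabla+K$ be the flat connection for which $\eta$ is affine. With its index lowered, $K$ is a totally symmetric tensor, and so is $\nabla K$. The curvature of $\nabla$ at the pair $(y,z)$ is $-[K_y,K_z]$. The pair $(I,K)$ determines $\eta$ up to an affine map and $\kappa$ up to an affine function, so it determines the family. It is in turn determined by the derivatives of $D$ on the diagonal \citep{eguchi1983}. By Theorem~\ref{thm:main}, it is $\G_\sigma$-invariant.

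In the location case, take $I$ to be the identity. Then $K$ is constant and the symmetric matrices $K_y$ commute. Diagonalize them together. By total symmetry, the cubic form of $K$ becomes $\sum_j\lambda_jy_j^3$. After rescaling $\theta_j$, a normal component realizes $\lambda_j=0$, and a gamma component of shape $\lambda_j^{-2}$ realizes $\lambda_j\neq0$. This is E1.

In the location--scale case, take coordinates with $I=\gamma\,\mathrm{Id}/\sigma^2$ and $\sigma=\theta_d$. The invariant frame $e_j=\sigma\,\partial/\partial\theta_j$ is orthonormal for $I/\gamma$, which has curvature $-1$. The frame is parallel along $e_d$, and
\[ \nabla_{e_i}e_j=\delta_{ij}e_d,\qquad\nabla_{e_i}e_d=-e_i,\qquad i,j<d. \]
In this frame, the cubic form $c(y)$ of $K$ relative to $I/\gamma$ has constant coefficients. So $\nabla_{e_d}c=0$ and $\nabla_{e_i}c=(y_d\partial_{y_i}-y_i\partial_{y_d})c$. Symmetry of $\nabla K$ requires the latter to be free of $y_d$. Write $c=\lambda y_d^3+y_d^2c_1+y_dc_2+c_3$, with $c_j$ homogeneous of degree $j$ in $y'=(y_1,\ldots,y_{d-1})$. Comparing powers of $y_d$ gives
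\[ \partial_{y_i}c_1=0,\qquad\partial_{y_i}c_2=3\lambda y_i,\qquad\partial_{y_i}c_3=2y_ic_1. \]
Hence $c=\lambda(y_d^3+\frac32y_d|y'|^2)$. The sectional curvature of the $(e_i,e_d)$-plane is then $\lambda^2/4-\lambda^2/2$, so $\lambda=\pm2$. Along the $\sigma$-axis, $\eta$ is affine in $\sigma^\lambda$.

Model E3 has $\eta=(\mu,-\sigma^2-|\mu|^2/2)$. After rescaling $\mu$, it realizes $\lambda=2$ with $\gamma=4a$, which covers every $\gamma>0$. Model E2 has $\eta=(\mu,-\frac12)/\sigma^2$ and realizes $\lambda=-2$ with $\gamma=2(d-1+\nu)$. The remaining values of $\gamma$ give the cumulant function of E2 with $\nu<0$. No such family exists. Adding an independent $\sigma^2\chi^2_{-\nu}$ variable to the last coordinate of its statistic would give the law for $\nu=0$, which is impossible because that law is concentrated on a paraboloid.
\end{proof}

\section{Is conditioning needed?}
\label{S:two}

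One might hope to enlarge the list by giving up conditioning and asking only that $\Q=\Q^\TT$ be calibrated. This weaker property is preserved by projective (linear-fractional) reparametrizations, since they preserve the class of half-space hypotheses. With two parameters, nothing else is gained.

\begin{thm}
\label{thm:two}
In a regular exponential family with $d=2$, a posterior $\Q^\TT$ is calibrated for infinitely many $n$ if and only if, up to a projective transformation of $\theta$ and an affine transformation of the canonical statistic, the model and prior measure are {\em E1}, {\em E2}, or {\em E3}.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:exp}. For necessity, let $1/q(m)$ be the prior density of the mean parameter, and define
\[ J(m,m_0)=(m-m_0)\cdot\{\nabla\kappa^*(m)-\nabla\kappa^*(m_0)\}. \]
Call a function on $\MM$ {\em cubic} if it is a polynomial of degree at most three.

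\medskip
{\em Step 1: $qJ(\cdot,m_0)$ is cubic for every $m_0$.} Use the coordinates $(t,s)$ for $\theta$ as before, and put $m=m(\vartheta)$ and $m_0=m(\theta)$. The point $\vartheta=\Phi(\theta)$ solves $D=r$ and $D_s=0$. Implicit differentiation gives
\[ \det\frac{\partial(D,D_s)}{\partial m}\,\det m'(\vartheta)\,\det\Phi'(\theta)=D_tD_{ss}. \]
By \eqref{eq:bregman}, $\nabla_mD=\eta(\vartheta)-\eta(\theta)$ and $\nabla_mD_s=-\eta_s$. Also $(m-m_0)\cdot\eta_s=0$ and $(m-m_0)\cdot\eta_t=-D_t$. So the coefficient of $\eta_t$ in $\eta(\vartheta)-\eta(\theta)$, relative to the basis $(\eta_t,\eta_s)$, is $-J/D_t$. The first determinant above is therefore $J\det\eta'(\theta)/D_t$, and \eqref{eq:transport} becomes
\[ q(m)J(m,m_0)=\frac{D_t^2D_{ss}}{w(\theta)|\det\eta'(\theta)|}=\frac{\nabla_\theta D\cdot\operatorname{adj}(\nabla_\theta^2D)\nabla_\theta D}{w(\theta)|\det\eta'(\theta)|}, \]
where $\operatorname{adj}$ is the adjugate. The $\theta$-derivatives of $D$ are affine in $m$, so the right side is cubic. The identity holds near the diagonal, and $J>0$ off the diagonal. Hence $q$ is analytic and the identity extends to all $m\in\MM$.

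\medskip
{\em Step 2: $q$ is a polynomial of degree at most two.} The $m_0$-derivatives of $qJ$ are also cubic. In particular, $q$ times each entry of
\begin{equation}
\label{eq:second}
\nabla^2_{m_0}J=2\nabla^2\kappa^*(m_0)-\nabla^3\kappa^*(m_0)[m-m_0]
\end{equation}
is cubic. If $\nabla^3\kappa^*\equiv0$, the family is normal and $\MM=\RR^2$. Then $q$ is a positive polynomial of degree at most one, hence constant, and we have E1.

Otherwise, choose $m_0$ at which \eqref{eq:second} is not constant in $m$. Its entries are not all multiples of one affine function $l$. If they were, $\nabla^3\kappa^*(m_0)$ would be a non-zero multiple of $\nabla^2\kappa^*(m_0)\otimes\nabla l$, which is not symmetric because the Hessian has rank two. So $ql_1$ and $ql_2$ are cubic for two linearly independent affine functions $l_1,l_2$. It follows that $q$ is a polynomial of degree at most two. From $q\nabla_{m_0}J$ we then see that the components of $q\nabla\kappa^*$ are cubic, and from $qJ$ that $q\,m\cdot\nabla\kappa^*$ is cubic.

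\medskip
{\em Step 3: the candidates.} Since $\nabla\kappa^*$ blows up at the boundary of $\MM$, that set is a component of $\{q\neq0\}$. Suppose $q$ has distinct irreducible complex factors $q_j$. The closed form $d\kappa^*$ has at most simple poles, so its residues are constant, and
\[ \kappa^*=-\textstyle\sum_ja_j\log q_j+p \]
for a polynomial $p$. Because $q\,m\cdot\nabla\kappa^*$ is cubic, $\deg p\leq3-\deg q$. If instead $q$ has a repeated factor, take coordinates with $q=m_1^2$. Termwise integration gives $\kappa^*=-a\log m_1+p/m_1$, and the same condition gives $\deg p\leq2$.

Convexity removes several cases. If $q$ is constant, $\kappa^*$ is a convex cubic on $\RR^2$, hence quadratic, a case already treated. If $q=0$ is a pair of distinct parallel lines, real or not, the Hessian of $\kappa^*$ is singular. If it is a pair of non-real crossing lines, $\kappa^*$ is harmonic in suitable affine coordinates. Up to affine changes of $m$, affine terms in $\kappa^*$, and a constant factor in $q$, this leaves
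\[
\begin{array}{lll}
\text{(i)}&q=m_1,&\kappa^*=-a\log m_1+\frac12(bm_1^2+m_2^2),\quad a\neq0;\\[2pt]
\text{(ii)}&q=m_1^2,&\kappa^*=-a\log m_1+(b+m_2^2)/m_1;\\[2pt]
\text{(iii)}&q=m_1m_2,&\kappa^*=-a_1\log m_1-a_2\log m_2;\\[2pt]
\text{(iv)}&q=m_2-m_1^2,&\kappa^*=-a\log q;\\[2pt]
\text{(v)}&\text{$q=0$ a smooth central conic},&\kappa^*=-a\log q.
\end{array}
\]

\medskip
{\em Step 4: curvature.} Insert \eqref{eq:tau} in \eqref{eq:transport}. The first-order term in $\eps$ is the equation of \citet{peers1965},
\[ \operatorname{div}\bigl\{w\,I^{-1}\omega/(\omega\cdot I^{-1}\omega)^{1/2}\bigr\}=0. \]
Consider the metric $\hat I=(w^2/\det I)\,I$, whose definition is coordinate-free. The vector field in braces is the $\hat I$-volume density times the $\hat I$-unit normal to the lines $\omega\cdot\theta=\text{const}$. So every straight line in $\TT$ has zero geodesic curvature. By the theorem of \citet{beltrami1865}, a planar metric whose geodesics are straight has constant curvature.

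In mean coordinates, $\hat I=\nabla^2\kappa^*/(q^2\det\nabla^2\kappa^*)$. In cases (i), (ii) and (v), direct calculation gives, up to a constant factor,
\[
\begin{array}{lll}
\text{(i)}&d\xi^2+dz^2/(a+be^{2\xi}),&m=(e^\xi,z);\\[2pt]
\text{(ii)}&2\,d\xi^2+dz^2/(a+2b\xi^2),&m=\xi^{-2}(1,z);\\[2pt]
\text{(v)}&d\xi^2+\sin^2\!\xi\,dz^2/(1+\sin^2\!\xi),&m=\sin\xi\,(\cos z,\sin z).
\end{array}
\]
In (v) we took $q=1-|m|^2$. This suffices because the curvature is rational in $m$ and all smooth central conics are affinely equivalent over the complex numbers. A metric $d\xi^2+f(\xi)^2dz^2$ has curvature $-f''/f$, and if this is constant then $f$ extends to an entire function. This excludes (v) and forces $b=0$ in (i) and (ii).

Cases (i) and (iii) are now E1, and (ii) is E3. Case (iv) is E2, with $\nu\geq0$ as in the proof of Theorem~\ref{thm:exp}. In each case, $dm/q(m)$ is the listed prior. That model is calibrated in its listed coordinates, so straight lines in those coordinates are geodesics of the same metric $\hat I$. The change from those coordinates to $\theta$ is thus an analytic diffeomorphism that maps segments to segments. By the local form of the fundamental theorem of projective geometry, it is projective.
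\end{proof}

As an illustration, the gamma model with unknown shape and scale has $\MM=\{m_2<\log m_1\}$, and the beta model has $\MM=\{e^{m_1}+e^{m_2}<1\}$. Neither boundary lies on a conic. So take either model, any analytic parametrization by a convex set, and any positive continuous prior. For all large $n$ at which the posterior is proper, some half-plane is afflicted with false confidence.

\section{Conclusion}
\label{S:discuss}

\citet{martin2023} showed that invariance protects linear hypotheses. Under A1--A4, we have shown that a posterior which protects them, before and after linear conditioning, must come from the right Haar prior of the location or location--scale group, and that this group must preserve the divergence. In regular exponential families only three types of model qualify. So false confidence cannot be avoided just by keeping to linear questions. By contrast, the possibilistic inferential model in Martin's paper is valid for every hypothesis in every submodel.

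Two limitations remain. First, for general models, Theorem~\ref{thm:main} gives invariance of the divergence and does not construct a group action on the data. Second, we have removed conditioning only for two-parameter regular exponential families. We expect Theorem~\ref{thm:two} to hold for every $d\geq2$, but we have not proved this.

\end{document}
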